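# The minimax sample complexity of hierarchical integral probability metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical integral probability metrics (HIPMs) compare laws of random probabilities through their integrals against a class of test functions. For $n$ groups of $m$ observations in dimension $d\ge3$, Catalano and Lavenant bounded the error of the empirical estimator in the Lipschitz HIPM by $n^{-1/d}+m^{-1/d}$. We determine the minimax risk up to universal constants, for all $n$ and $m$ and for every bounded, equicontinuous and absolutely convex class. It is the sum of 1) the empirical rate of the underlying IPM; 2) a term of order $1/m$; 3) a deconvolution term governed by the fat-shattering dimension of the class. In the setting above the risk is of order $n^{-1/d}+m^{-1}+\{m\log(e+nm^{-d/2})\}^{-1/2}$.

## 1 Introduction

The law $\mathbb Q$ of a random probability is usually observed through two layers of sampling. Each of $n$ groups has a latent distribution $\tilde P_i$, and only $m$ draws from it are recorded:
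$$
\tilde P_1,\dots,\tilde P_n\overset{\rm iid}{\sim}\mathbb Q,\qquad X^{(i)}_1,\dots,X^{(i)}_m\mid\tilde P_i\overset{\rm iid}{\sim}\tilde P_i, \tag{1}
$$
independently across groups. How well $\mathbb Q$ can be recovered depends strongly on the loss.

Catalano and Lavenant (2024) showed that empirical convergence in the Wasserstein over Wasserstein distance can be slower than every power of $n$, and they introduced HIPMs as a remedy. Their main guarantee, Theorem 4.4, concerns the Lipschitz HIPM $d_{\rm Lip}$ on a bounded subset of $\mathbb R^d$ and the empirical law $\tilde{\mathbb Q}_{(n,m)}$ of the $n$ within-group empirical measures:
$$
\mathbb E\,d_{\rm Lip}(\tilde{\mathbb Q}_{(n,m)},\mathbb Q)\le C\begin{cases}n^{-1/2}+m^{-1/2}&d=1,\\ n^{-1/2}\log n+m^{-1/2}\log m&d=2,\\ n^{-1/d}+m^{-1/d}&d\ge3.\end{cases} \tag{2}
$$
This bound leaves three questions open.

1. *The role of the two layers.* Must the dimension be paid for in both $n$ and $m$?
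2. *Optimality.* What is the smallest risk that any estimator can achieve?
3. *The test functions.* Which features of a general class determine that risk?

Two special cases are well understood. With a single test function, the task is to estimate the law of one random mean. For binary observations this was studied by Tian et al. (2017) and Vinayak et al. (2019), and Liu (2027, Section 3.1) gives the minimax rate
$$
n^{-1/2}+m^{-1}+(m\log n)^{-1/2} \tag{3}
$$
for all $n\ge2$ and $m\ge1$. When instead the $\tilde P_i$ are observed exactly, the task concerns a max-sliced Wasserstein distance in a normed space. There the bounds of Boedihardjo (2024) and the chain rule of Chu and Raginsky (2023) apply. Model (1) has also been studied under other losses. Li et al. (2015) use a transportation distance on finite alphabets, and Akbari et al. (2026) obtain dimension-free exponents after replacing the supremum over test functions by an average. To our knowledge, the minimax risk for the supremum over a rich class has not been determined.

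We answer the three questions in Theorem 3.1. One might expect the risk to be the sum of (3) and the rate under exact observation, but this is false. The supremum forces the statistician to solve many deconvolution problems at once. As a result, $\log n$ must be replaced by $\log(e+n/v)$, where $v$ is the fat-shattering dimension of the class at the target accuracy.

The contributions are i) matching minimax bounds with universal constants for general HIPMs (Section 3); ii) the exact rate of $\tilde{\mathbb Q}_{(n,m)}$, which improves (2) for every $d\ge2$ but is still not minimax (Section 3); iii) a debiased estimator that attains the minimax rate (Section 4); iv) the optimal total number of observations for accuracy $\varepsilon$, which for $d\ge3$ is $\varepsilon^{-(d+2)}$, against the $\varepsilon^{-2d}$ given by (2) (Section 5). The proofs are in the Appendix.

## 2 Background and main definitions

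Let $\mathbb X$ be a Polish space, and give $\mathcal P(\mathbb X)$ and $\mathcal P(\mathcal P(\mathbb X))$ their weak topologies. We write $P(f)=\int f\,\mathrm dP$, and $\mu_{\mathbb Q}=\int P\,\mathrm d\mathbb Q(P)$ for the mean measure of $\mathbb Q$. The Wasserstein distance of order one is $\mathcal W$. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

**Definition 2.1** (Catalano and Lavenant, 2024). The IPM and the HIPM generated by a class $\mathcal F$ of bounded measurable functions are
$$
\mathcal I_{\mathcal F}(P,P')=\sup_{f\in\mathcal F}|P(f)-P'(f)|,\qquad d_{\mathcal F}(\mathbb Q,\mathbb Q')=\sup_{f\in\mathcal F}\mathcal W\big(\mathcal L(\tilde P(f)),\mathcal L(\tilde P'(f))\big),
$$
where $\tilde P\sim\mathbb Q$ and $\tilde P'\sim\mathbb Q'$. The class of 1-Lipschitz functions gives $d_{\rm Lip}$.

Kantorovich duality, followed by the choice $g(t)=t$, shows that
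$$
d_{\mathcal F}(\mathbb Q,\mathbb Q')=\sup_{f\in\mathcal F,\ g\in{\rm Lip}_1(\mathbb R)}\Big|\int g(P(f))\,\mathrm d(\mathbb Q-\mathbb Q')(P)\Big|\ \ge\ \mathcal I_{\mathcal F}(\mu_{\mathbb Q},\mu_{\mathbb Q'}). \tag{4}
$$

Adding a constant to a test function changes neither $\mathcal I_{\mathcal F}$ nor $d_{\mathcal F}$. We therefore fix $x_0\in\mathbb X$ and always normalize so that $f(x_0)=0$. We call $\mathcal F$ *admissible* if it is equicontinuous at every point and
$$
D:=\sup_{f\in\mathcal F}\ \sup_{x,y\in\mathbb X}|f(x)-f(y)|\in(0,\infty).
$$
Testing on Dirac masses shows that this holds whenever $\mathbb X$ has at least two points and $\mathcal I_{\mathcal F}$ is bounded and metrizes weak convergence. The class is *absolutely convex* if it is convex and $\mathcal F=-\mathcal F$. Lipschitz and Hölder balls on bounded spaces have both properties, as do the classes defining nontrivial maximum mean discrepancies with bounded continuous kernels.

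**Definition 2.2.** The minimax risk in model (1) is
$$
\mathcal R_{\mathcal F}(n,m)=\inf_{\hat{\mathbb Q}}\ \sup_{\mathbb Q\in\mathcal P(\mathcal P(\mathbb X))}\mathbb E\,d_{\mathcal F}(\hat{\mathbb Q},\mathbb Q),
$$
where $\hat{\mathbb Q}$ ranges over the measurable functions of the array $(X^{(i)}_j)$ with values in $\mathcal P(\mathcal P(\mathbb X))$.

We will express the risk through two classical quantities, neither of which involves the hierarchy. The first is the worst-case empirical rate of the IPM,
$$
r_{\mathcal F}(n)=\sup_{P\in\mathcal P(\mathbb X)}\mathbb E\,\mathcal I_{\mathcal F}\Big(\frac1n\sum_{i=1}^n\delta_{X_i},P\Big),\qquad X_i\overset{\rm iid}{\sim}P .
$$
The second is the fat-shattering dimension.

**Definition 2.3.** For $h>0$, the class $\mathcal F$ *$h$-shatters* $x_1,\dots,x_V$ if there are levels $s_1,\dots,s_V$ such that, for every $\sigma\in\{-1,1\}^V$, some $f\in\mathcal F$ satisfies $\sigma_j(f(x_j)-s_j)\ge h$ for all $j$. Let $v_{\mathcal F}(h)\in[1,\infty]$ be the supremum of such $V$, with the value $1$ if no point is $h$-shattered. With the convention $n/\infty=0$, we set
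$$
\Psi_{\mathcal F}(n,m)=\inf_{h>0}\left\{h+\frac{D}{\sqrt{m\log\big(e+n/v_{\mathcal F}(h)\big)}}\right\}.
$$

## 3 Sample complexity

Our main result requires no entropy condition and no relation between the two sample sizes.

**Theorem 3.1.** *For every Polish space $\mathbb X$, every admissible and absolutely convex class $\mathcal F$, and all $n,m\ge1$,*
$$
\mathcal R_{\mathcal F}(n,m)\ \asymp\ r_{\mathcal F}(n)+\frac Dm+\Psi_{\mathcal F}(n,m),
$$
*with universal constants. The upper bound holds for every admissible class.*

The first term is the cost of sampling the groups. The second reflects the fact that $m$ observations identify only $m$ moments of $\tilde P(f)$. The two layers interact in the third term.

To bound that term from below, we split the population into $V$ subpopulations labelled by shattered points, and hide one bit in the phase of a fine oscillation within each of them. A single test function can shift these phases separately, so the HIPM detects errors in all the bits at once. The statistician, however, has only about $n/V$ groups from which to learn each bit.

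For comparison we give the exact rate of the hierarchical empirical estimator
$$
\tilde{\mathbb Q}_{(n,m)}=\frac1n\sum_{i=1}^n\delta_{\tilde P_{i,(m)}},\qquad\tilde P_{i,(m)}=\frac1m\sum_{j=1}^m\delta_{X^{(i)}_j}.
$$
It follows quickly from the chain rule of Chu and Raginsky (2023), once the estimator is centred at its own expectation.

**Proposition 3.2.** *For every admissible class and all $n,m\ge1$,*
$$
\sup_{\mathbb Q}\mathbb E\,d_{\mathcal F}(\tilde{\mathbb Q}_{(n,m)},\mathbb Q)\asymp r_{\mathcal F}(n)+\frac D{\sqrt m}.
$$

We now specialize to Lipschitz functions. Let $M(h)$ be the supremum of the cardinalities of subsets of $\mathbb X$ with pairwise distances at least $h$, and put
$$
r_1(n)=n^{-1/2},\qquad r_2(n)=\sqrt{\frac{\log(n+1)}n},\qquad r_d(n)=n^{-1/d}\quad(d\ge3).
$$

**Corollary 3.3.** *On every bounded complete separable metric space with at least two points, Theorem 3.1 holds for $d_{\rm Lip}$ with $D={\rm diam}(\mathbb X)$ and with $M(h)$ in place of $v_{\mathcal F}(h)$. If $\mathbb X\subset\mathbb R^d$ is compact with non-empty interior, then, with constants depending only on $\mathbb X$,*
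$$
\mathcal R_{\rm Lip}(n,m)\asymp r_d(n)+\frac1m+\frac1{\sqrt{m\log(e+nm^{-d/2})}},
$$
$$
\sup_{\mathbb Q}\mathbb E\,d_{\rm Lip}(\tilde{\mathbb Q}_{(n,m)},\mathbb Q)\asymp r_d(n)+\frac1{\sqrt m}.
$$

The interior is needed only for the lower bounds. Compared with (2), the dimension disappears from the exponent of $m$, and for $d=2$ the factor $\log n$ becomes $\sqrt{\log n}$. Moreover, in every dimension, the empirical estimator is suboptimal by a diverging factor exactly when $m\to\infty$ and $\sqrt m\,r_d(n)\to0$.

The interaction between the layers is most visible on a large finite alphabet.

**Corollary 3.4.** *Let $\mathbb X$ consist of $k\ge2$ points at mutual distance one, so that the underlying IPM is the total variation distance. Then, with universal constants,*
$$
\mathcal R_{\rm Lip}(n,m)\asymp\min\Big\{1,\sqrt{\frac kn}\Big\}+\frac1m+\frac1{\sqrt{m\log(e+n/k)}}.
$$

For example, take $m\ge2$, $k\ge e^m$ and $n=km^2$. Both $r_{\mathcal F}(n)$ and the scalar rate (3) are of order $1/m$, while the minimax risk is of order $(m\log m)^{-1/2}$.

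The same parameters show that convexity cannot be dropped from the lower bound. Let $\mathcal F_1$ consist of one function of oscillation one, let $\mathcal F_2$ be the Lipschitz class multiplied by $m^{-1/2}$, and let $\mathcal F=\mathcal F_1\cup\mathcal F_2$. The upper bounds above give estimators $\hat{\mathbb Q}_1,\hat{\mathbb Q}_2$ with risk $O(1/m)$ in $d_{\mathcal F_1}$ and $d_{\mathcal F_2}$, respectively. By the triangle inequality, an approximate minimizer of $d_{\mathcal F_1}(\cdot,\hat{\mathbb Q}_1)+d_{\mathcal F_2}(\cdot,\hat{\mathbb Q}_2)$ has risk $O(1/m)$ in $d_{\mathcal F}$. Yet $v_{\mathcal F}(h)\ge k-1$ for $h\le m^{-1/2}/2$, so $\Psi_{\mathcal F}\gtrsim(m\log m)^{-1/2}$.

## 4 Construction of an optimal estimator

All quantities in Theorem 3.1 scale linearly with $\mathcal F$, so we take $D=1$. By equicontinuity and separability, $\mathcal F$ has a countable subclass from which each of its elements can be approximated pointwise. By dominated convergence this subclass generates the same IPM and HIPM. For the upper bounds we may therefore assume that $\mathcal F$ is countable.

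Let $\mathcal G$ be the set of 1-Lipschitz functions on $\mathbb R$ that vanish at $0$ and are constant on $(-\infty,-1]$ and on $[1,\infty)$. Since $|f|\le1$, it suffices to take $g\in\mathcal G$ in (4). For $\epsilon\le1$, the set $\mathcal G$ has an $\epsilon$-net in the supremum norm of log-cardinality $\lesssim1/\epsilon$ (Kolmogorov and Tikhomirov, 1961).

**Reducing the bias.** The first lemma lowers the bias from $m^{-1/2}$ to $(mK)^{-1/2}$ by means of a bounded correction. It is related to local moment matching (Han et al., 2018). Its proof uses a Taylor expansion with independent subsamples, as in Koltchinskii and Li (2023).

**Lemma 4.1.** *Let $K$ be an integer with $1\le K\le(m+1)/2$, and let $\ell=\lfloor m/(2K-1)\rfloor$. For every $f\in\mathcal F$ and $g\in\mathcal G$ there is a measurable $U_{f,g}:\mathbb X^m\to\mathbb R$ with $\|U_{f,g}\|_\infty\lesssim e^{2K}/\sqrt{mK}$ such that, for every $P$ and $X_1,\dots,X_m\overset{\rm iid}{\sim}P$,*
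$$
\left|\mathbb E\Big[g\Big(\frac1{K\ell}\sum_{j=1}^{K\ell}f(X_j)\Big)+U_{f,g}(X_1,\dots,X_m)\Big]-g(P(f))\right|\lesssim\frac1{\sqrt{mK}}.
$$

**Selecting the test functions.** The correction will be applied only on a finite net of $\mathcal F$. For $t\in\mathbb R^n$ and non-empty bounded $T\subset\mathbb R^n$, write
$$
\|t\|_p=\Big(\frac1n\sum_{i=1}^n|t_i|^p\Big)^{1/p},\qquad b(T)=\mathbb E\sup_{t\in T}\frac1n\sum_{i=1}^n\epsilon_it_i,
$$
where the $\epsilon_i$ are independent uniform signs. We view $T$ as a class of functions on $\{1,\dots,n\}$.

**Lemma 4.2.** *There is a universal constant $C_0$ with the following property. Let $h>0$ and $1\le v\le n$, and suppose that $T$ does not $h$-shatter any set of more than $v$ coordinates. Then $T$ has a subset of log-cardinality at most $C_0v\log(en/v)$ that is a net of radius $C_0(h+b(T))$ in $\|\cdot\|_1$.*

The entropy bound of Mendelson and Vershynin (2003) contains a factor $\log(1/h)$, which Rudelson and Vershynin (2006) remove under a regularity assumption. Lemma 4.2 replaces it by $\log(en/v)$ with no such assumption, at the price of adding $b(T)$ to the radius.

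**The estimator.** Fix $h>0$, and write $v=v_{\mathcal F}(h)$ and $\lambda=\log(e+n/v)$. If $m\ge n$ or $\lambda\le20$, we use $\tilde{\mathbb Q}_{(n,m)}$. Otherwise put
$$
n'=\lfloor n/2\rfloor,\qquad K=\min\big\{\lfloor(m+1)/2\rfloor,\lfloor\lambda/20\rfloor\big\},\qquad\omega=\sqrt{mK},
$$
and take $\ell$ as in Lemma 4.1. In this case $K\ge1$ and $n'\ge\max\{v,n/3\}$.

The first $n'$ groups select the net. Let
$$
\hat\mu=\frac1{n'}\sum_{i\le n'}\delta_{X^{(i)}_1},\qquad\hat T=\big\{(f(X_1^{(i)}))_{i\le n'}:f\in\mathcal F\big\},\qquad\hat\rho=C_0(h+b(\hat T)).
$$
By Lemma 4.2, $\mathcal F$ has a $\hat\rho$-net $\hat{\mathcal N}$ in $L_1(\hat\mu)$ with $\log|\hat{\mathcal N}|\le C_0v\log(en/v)$. We take the first such net in a fixed enumeration of the finite subsets of $\mathcal F$. We also fix a $(1/\omega)$-net $\mathcal G'\subset\mathcal G$ with $\log|\mathcal G'|\lesssim\omega$.

The next $n'$ groups provide the debiased averages
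$$
\hat a(f,g)=\frac1{n'}\sum_{i=n'+1}^{2n'}\Big\{g\big(\tilde P_{i,(K\ell)}(f)\big)+U_{f,g}\big(X^{(i)}_1,\dots,X^{(i)}_m\big)\Big\}.
$$
We measure the fit of a candidate $\mathbb Q'$ by $\Delta=\Delta_1+\Delta_2$, where
$$
\Delta_1(\mathbb Q')=\sup_{f,f'\in\mathcal F}\big|\mu_{\mathbb Q'}(|f-f'|)-\hat\mu(|f-f'|)\big|,
$$
$$
\Delta_2(\mathbb Q')=\max_{f\in\hat{\mathcal N},\,g\in\mathcal G'}\Big|\int g(P(f))\,\mathrm d\mathbb Q'(P)-\hat a(f,g)\Big|.
$$
The role of $\Delta_1$ is to ensure that $\hat{\mathcal N}$ is also a good net for the candidate.

Weak convergence is uniform over bounded equicontinuous classes (Rao, 1962), so $\Delta$ is weakly continuous. We fix a dense sequence in $\mathcal P(\mathcal P(\mathbb X))$ and let $\hat{\mathbb Q}$ be its first element with $\Delta(\hat{\mathbb Q})\le\inf\Delta+h$. This choice is measurable.

## 5 Application: how many observations are needed

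Let $B(\varepsilon)=\min\{nm:\mathcal R_{\rm Lip}(n,m)\le\varepsilon\}$ be the smallest total number of observations that guarantees accuracy $\varepsilon$ in model (1).

**Proposition 5.1.** *Let $\mathbb X\subset\mathbb R^d$ be compact with non-empty interior, and put $L=\log(1/\varepsilon)$. For small $\varepsilon$, with constants depending only on $\mathbb X$,*
$$
B(\varepsilon)\asymp\begin{cases}\varepsilon^{-4}/L&d=1,\\ \varepsilon^{-4}L/\log L&d=2,\\ \varepsilon^{-(d+2)}&d\ge3.\end{cases}
$$

The corresponding guarantees from (2) are $\varepsilon^{-4}$, $\varepsilon^{-4}L^4$ and $\varepsilon^{-2d}$. For $d=1$ our answer agrees with the cost found by Liu (2027) for a single random mean with equal group sizes.

**Practical conclusions.** For $d\ge3$, an optimal design has about $\varepsilon^{-d}$ groups of size $\varepsilon^{-2}$, and with this design the empirical estimator is already rate optimal. For $d=1$ and $d=2$, debiasing reduces the total number of observations by factors $L$ and $\log L$, respectively. When the design is imposed and $1\ll m\ll r_d(n)^{-2}$, debiasing improves the order of the risk in every dimension.

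## Limitations

The estimator involves a search over an infinite-dimensional space, and we give no efficient algorithm for it. The risk is a worst case over all laws, so particular families such as Dirichlet processes may admit faster rates. All groups have the same size here. Liu (2027) shows that unequal sizes reduce the cost of the scalar problem, and we do not address the analogous question for HIPMs.

## Appendix A: Proofs

We take $D=1$ in the proofs of Theorem 3.1, Proposition 3.2 and the lemmas. We abbreviate $r=r_{\mathcal F}$, and write $[x]_M=\max\{-M,\min\{x,M\}\}$, applied coordinatewise to vectors. Covering numbers are denoted by $N(\epsilon;\cdot,\cdot)$.

### Results used in the proofs

We use the standard symmetrization, contraction, Khintchine and Sudakov inequalities (Ledoux and Talagrand, 1991), Hoeffding's inequality, and the following three results.

**(T1)** (Bednorz and Latała, 2014, Theorem 1.1.) Every non-empty bounded $T\subset\mathbb R^n$ is contained in a sum $T_1+T_2$ such that, for independent standard Gaussians $\xi_i$,
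$$
\sup_{t\in T_1}\|t\|_1\lesssim b(T),\qquad\mathbb E\sup_{t\in T_2}\frac1n\sum_i\xi_it_i\lesssim b(T).
$$
Sudakov's inequality then gives $\log N(\epsilon;T_2,\|\cdot\|_2)\lesssim n\,b(T)^2/\epsilon^2$.

**(T2)** (Chu and Raginsky, 2023, Proposition 2.) If $T\subset[-1,1]^n$, then
$$
b\big(\{(g(t_i))_{i\le n}:t\in T,\ g\in\mathcal G\}\big)\lesssim b(T)+n^{-1/2}.
$$
We recall their argument. In the decomposition (T1), replacing $t_1+t_2$ by $t_2$ costs at most $\|t_1\|_1$. On $T_2\times\mathcal G$ the process is sub-Gaussian for the metric $n^{-1/2}(\|t-t'\|_2+\|g-g'\|_\infty)$. Generic chaining bounds its expected supremum by a multiple of $n^{-1/2}\gamma_2(T_2,\|\cdot\|_2)+n^{-1/2}\gamma_2(\mathcal G,\|\cdot\|_\infty)$. The first term is $\lesssim b(T)$ by the majorizing measure theorem, and the second is $\lesssim n^{-1/2}$ by the entropy integral (see Talagrand, 2014).

**(T3)** (Mendelson and Vershynin, 2003, Theorem 1.) There are universal constants $c_1\in(0,1]$ and $C_1$ with the following property. If $T\subset[-1,1]^n$, $0<\epsilon<1$, and $T$ does not $(c_1\epsilon)$-shatter any set of more than $v$ coordinates, then
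$$
\log N(\epsilon;T,\|\cdot\|_2)\le C_1v\log(2/\epsilon).
$$

We also need three elementary facts. For any i.i.d. sample $X_1,\dots,X_n$,
$$
r(k)\le\frac nk\,r(n)\ \ \text{for }k\le n,\qquad r(n)\gtrsim n^{-1/2},\qquad\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\epsilon_if(X_i)\Big|\lesssim r(n). \tag{5}
$$
The first holds because $n\,r(n)$ is nondecreasing, by Jensen's inequality. The second follows from Khintchine's inequality with $P=(\delta_x+\delta_y)/2$, where $|f(x)-f(y)|\ge1/2$ for some $f\in\mathcal F$. For the third, centring $f$ and desymmetrizing give the bound $2r(n)+n^{-1/2}$.

### Proof of Proposition 3.2

*The upper bound.* Let $\mathbb Q^{[m]}$ be the law of $\tilde P_{1,(m)}$. Then $\tilde{\mathbb Q}_{(n,m)}$ is the empirical measure of $n$ independent draws from $\mathbb Q^{[m]}$. By (4), symmetrization and (T2),
$$
\mathbb E\,d_{\mathcal F}(\tilde{\mathbb Q}_{(n,m)},\mathbb Q^{[m]})\lesssim\mathbb E\sup_f\frac1n\sum_i\epsilon_i\tilde P_{i,(m)}(f)+\frac1{\sqrt n}\le\frac1m\sum_{j=1}^m\mathbb E\sup_f\frac1n\sum_i\epsilon_if(X^{(i)}_j)+\frac1{\sqrt n}.
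$$
For fixed $j$ the variables $X_j^{(i)}$ are i.i.d. with law $\mu_{\mathbb Q}$. Hence (5) gives
$$
\mathbb E\,d_{\mathcal F}(\tilde{\mathbb Q}_{(n,m)},\mathbb Q^{[m]})\lesssim r(n). \tag{6}
$$
In the bias, the supremum stays outside the expectation:
$$
d_{\mathcal F}(\mathbb Q^{[m]},\mathbb Q)\le\sup_f\mathbb E|\tilde P_{1,(m)}(f)-\tilde P_1(f)|\le\frac1{2\sqrt m}.
$$
The triangle inequality concludes.

*The lower bound.* Let $\mathbb Q$ be the law of $\delta_X$ with $X\sim P$. The inequality in (4) and a supremum over $P$ give the lower bound $r(n)$.

Next let $\mathbb Q=\delta_P$ with $P=(\delta_x+\delta_y)/2$ and $|f(x)-f(y)|\ge1/2$. The loss is at least $n^{-1}\sum_i|\tilde P_{i,(m)}(f)-P(f)|$, whose expectation is $\gtrsim m^{-1/2}$ by Khintchine's inequality. ∎

### Proof of Lemma 4.1

*Step 1: smoothing.* Put $\Omega=K\sqrt\ell/e$. Since $\ell\ge m/(4K)$, we have $\Omega\ge\sqrt{mK}/(2e)$.

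Fix a real Schwartz function $\phi$ with integral one whose Fourier transform $\xi\mapsto\int e^{-i\xi t}\phi(t)\,\mathrm dt$ is supported in $[-1,1]$. Let $A=\int(1+|t|)|\phi(t)|\,\mathrm dt$. Bernstein's inequality for band-limited functions gives $\int|\phi^{(k)}|\le\int|\phi|$ for all $k$.

Let $G=g*\phi_\Omega$, where $\phi_\Omega(t)=\Omega\phi(\Omega t)$. Since $|g'|\le1$ and $G^{(k)}=g'*\phi_\Omega^{(k-1)}$,
$$
\|G-g\|_\infty\le A/\Omega,\qquad\|G^{(k)}\|_\infty\le A\Omega^{k-1}\quad(k\ge1). \tag{7}
$$

*Step 2: estimating the Taylor polynomial.* Write $p=P(f)$, and let $\hat p$ be the average of $f$ over the first $K\ell$ observations. Let $Y_1,\dots,Y_{K-1}$ be its averages over further disjoint blocks of size $\ell$. This uses $(2K-1)\ell\le m$ observations. Define
$$
\tilde U=\sum_{k=1}^{K-1}\frac{G^{(k)}(\hat p)}{k!}\prod_{j=1}^k(Y_j-\hat p).
$$
Integrating Hoeffding's bound $\Pr(|\hat p-p|>t)\le2e^{-2K\ell t^2}$ gives
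$$
\mathbb E|\hat p-p|^{2k}\le\frac{2\,k!}{(2K\ell)^k}\le\ell^{-k}\qquad(1\le k\le K). \tag{8}
$$
Given $\hat p$, the $k$-th product in $\tilde U$ has mean $(p-\hat p)^k$. Taylor's formula, (7) and (8) therefore yield
$$
\big|\mathbb E[G(\hat p)+\tilde U]-G(p)\big|\le\frac{A\Omega^{K-1}\ell^{-K/2}}{K!}=\frac A\Omega\,\frac{(K/e)^K}{K!}\le\frac A\Omega .
$$

*Step 3: truncation.* Conditional independence, Minkowski's inequality in $L_k$ and (8) give
$$
\mathbb E\prod_{j=1}^k(Y_j-\hat p)^2\le\mathbb E\Big(\frac1{4\ell}+(p-\hat p)^2\Big)^k\le\Big(\frac4\ell\Big)^k .
$$
It follows that
$$
(\mathbb E\,\tilde U^2)^{1/2}\le\frac A\Omega\sum_{k\ge1}\frac{(2K/e)^k}{k!}\le\frac{Ae^K}\Omega .
$$
Set $M=Ae^{2K}/\Omega$ and $U_{f,g}=[\tilde U]_M$. Then $\mathbb E|\tilde U-U_{f,g}|\le\mathbb E\,\tilde U^2/M\le A/\Omega$. Replacing $G$ by $g$ at $\hat p$ and at $p$ costs a further $2A/\Omega$. The total bias is at most $4A/\Omega$, and $\|U_{f,g}\|_\infty\le M$. ∎

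### Proof of Lemma 4.2

Put $\eta=h+b(T)$ and $M=\eta n/v$.

*Step 1: a coarse cover.* Decompose $T\subset T_1+T_2$ as in (T1). The set $T_2$ has a net $Z$ of radius $\eta\sqrt{n/v}$ in $\|\cdot\|_2$, with $\log|Z|\lesssim v$. Let $t=t_1+t_2\in T$, and let $z\in Z$ be within this radius of $t_2$. Since $(|x+y|-M)_+\le|x|+y^2/M$ for real $x,y$,
$$
\big\|t-z-[t-z]_M\big\|_1\le\|t_1\|_1+\frac{\|t_2-z\|_2^2}M\lesssim\eta. \tag{9}
$$

*Step 2: covering the truncated residuals.* For $z\in Z$ let $T_z=\{[t-z]_M:t\in T\}$. Suppose that $T_z$ $h$-shatters a set of coordinates with levels $s_j$. Then $-M\le s_j-h<s_j+h\le M$. Consequently $[x]_M\ge s_j+h$ implies $x\ge s_j+h$, and $[x]_M\le s_j-h$ implies $x\le s_j-h$. Thus $T$ $h$-shatters the same set, with levels $s_j+z_j$.

Since $\eta\ge h$, it follows that $T_z$ does not $\eta$-shatter more than $v$ coordinates. Apply (T3) to $T_z/M$ with $\epsilon=\eta/(c_1M)=v/(c_1n)$. If $\epsilon\ge1$, the ball centred at zero suffices instead. In both cases,
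$$
\log N(\eta/c_1;T_z,\|\cdot\|_2)\le C_1v\log(en/v).
$$

*Step 3: conclusion.* By (9) and $\|\cdot\|_1\le\|\cdot\|_2$, the set $T$ is covered by at most $|Z|(en/v)^{C_1v}$ balls of radius $\lesssim\eta$ in $\|\cdot\|_1$. Choosing a point of $T$ in each ball that meets $T$ at most doubles the radius. ∎

### Proof of Theorem 3.1: the upper bound

Fix $h>0$ and use the notation of Section 4. It suffices to bound the risk by a universal multiple of
$$
r(n)+\frac1m+h+\frac1{\sqrt{m\lambda}}.
$$
If $m\ge n$ or $\lambda\le20$, then $m^{-1/2}\lesssim r(n)+(m\lambda)^{-1/2}$ by (5), and Proposition 3.2 gives the bound. We may thus assume $m<n$ and $\lambda>20$. Since $K\ge\min\{m/2,\lambda/40\}$,
$$
\frac1\omega\lesssim\frac1m+\frac1{\sqrt{m\lambda}}. \tag{10}
$$

*Step 1: reducing to the fit of the true law.* Given $f\in\mathcal F$ and $g\in\mathcal G$, choose $f'\in\hat{\mathcal N}$ and $g'\in\mathcal G'$ with $\hat\mu(|f-f'|)\le\hat\rho$ and $\|g-g'\|_\infty\le1/\omega$. For every $\mathbb Q'$,
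$$
\int\big|g(P(f))-g'(P(f'))\big|\,\mathrm d\mathbb Q'(P)\le\mu_{\mathbb Q'}(|f-f'|)+\frac1\omega\le\hat\rho+\Delta_1(\mathbb Q')+\frac1\omega .
$$
Hence $\int g(P(f))\,\mathrm d\mathbb Q'(P)$ lies within $\hat\rho+1/\omega+\Delta(\mathbb Q')$ of $\hat a(f',g')$. Apply this to $\hat{\mathbb Q}$ and to $\mathbb Q$, and use $\Delta(\hat{\mathbb Q})\le\Delta(\mathbb Q)+h$. By (4),
$$
d_{\mathcal F}(\hat{\mathbb Q},\mathbb Q)\le2\hat\rho+\frac2\omega+2\Delta(\mathbb Q)+h. \tag{11}
$$

*Step 2: the first half of the sample.* By (5), $r(n')\le3r(n)$ and $\mathbb E\hat\rho\lesssim h+r(n)$. Symmetrization, and contraction for the map $x\mapsto|x|$, give
$$
\mathbb E\Delta_1(\mathbb Q)\lesssim\mathbb E\sup_{f,f'}\Big|\frac1{n'}\sum_{i\le n'}\epsilon_i(f-f')(X^{(i)}_1)\Big|\lesssim r(n).
$$

*Step 3: the second half of the sample.* For fixed $f$ and $g$, write $\hat a(f,g)-\int g(P(f))\,\mathrm d\mathbb Q(P)$ as the sum of three terms: its expectation, the centred average of the $g(\tilde P_{i,(K\ell)}(f))$, and the centred average of the $U_{f,g}$.

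The first term is $\lesssim1/\omega$ in absolute value, uniformly in $f$ and $g$. This is Lemma 4.1 integrated with respect to $\mathbb Q$.

The supremum over $\mathcal F\times\mathcal G$ of the absolute value of the second term has expectation $\lesssim r(n)$. This is (6) with $(n',K\ell)$ in place of $(n,m)$.

For the third term, condition on the first $n'$ groups, which fixes $\hat{\mathcal N}$. By Hoeffding's maximal inequality, the expected maximum of its absolute value over $\hat{\mathcal N}\times\mathcal G'$ is at most a multiple of
$$
\frac{e^{2K}}\omega\sqrt{\frac{v\log(en/v)+\omega}n}. \tag{12}
$$
We have $e^\lambda=e+n/v\le4n/v\le4n$ and $\log(en/v)\le2\lambda$. Since $m<n$ and $K\le\lambda$, we also have $\omega\le\sqrt{n\lambda}$. The expression under the square root is therefore at most $8\lambda e^{-\lambda}+2\sqrt\lambda\,e^{-\lambda/2}$. As $2K\le\lambda/10$, the quantity (12) is at most a multiple of
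$$
\omega^{-1}\sqrt\lambda\,e^{\lambda/10-\lambda/4}\lesssim\omega^{-1}.
$$

*Step 4: conclusion.* Steps 2 and 3 give $\mathbb E\Delta(\mathbb Q)\lesssim r(n)+1/\omega$. Insert this in (11), use (10), and take the infimum over $h$. Convexity was not used. ∎

### Proof of Theorem 3.1: the lower bound

We bound $\mathcal R=\mathcal R_{\mathcal F}(n,m)$ from below by each of the three terms. The resampling prior in Step 1 and the parity priors in Step 2 are known devices, and both appear in Liu (2027) for the scalar problem. Steps 3 and 4 show how one test function can separate many parity priors simultaneously.

*Step 1: the term $r(n)$.* Fix $\mu\in\mathcal P(\mathbb X)$ and draw $Z_1,\dots,Z_{2n}\overset{\rm iid}{\sim}\mu$. Let $\mathbb Q_Z$ give mass $1/(2n)$ to each $\delta_{Z_k}$. Its mean measure is $P_Z=(2n)^{-1}\sum_k\delta_{Z_k}$. Under $\mathbb Q_Z$, group $i$ consists of $m$ copies of $Z_{J_i}$, where $J_1,\dots,J_n$ are independent uniform indices.

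Obtain $Z'$ from $Z$ by redrawing from $\mu$ the first $n$ coordinates whose indices do not occur among the $J_i$. The pairs $(J,Z)$ and $(J,Z')$ have the same law and produce the same data. For any estimator, (4) and the triangle inequality give
$$
2\,\mathbb E\,d_{\mathcal F}(\hat{\mathbb Q},\mathbb Q_Z)\ge\mathbb E\,\mathcal I_{\mathcal F}(P_Z,P_{Z'})=\tfrac12\mathbb E\,\mathcal I_{\mathcal F}(\mu_n,\mu_n')\ge\tfrac12\mathbb E\,\mathcal I_{\mathcal F}(\mu_n,\mu).
$$
Here $\mu_n,\mu'_n$ are independent empirical measures of $n$ draws from $\mu$, and the last step is Jensen's inequality. Thus $\mathcal R\ge r(n)/4$.

*Step 2: hiding one bit.* Let $N$ be an integer and $\tau$ a real number with
$$
1\le N\le m+1,\qquad0<\tau\le\frac1{12\sqrt{mN}}. \tag{13}
$$
Let $\nu_{+1}$ and $\nu_{-1}$ be the Binomial$(N,1/2)$ law conditioned to be even and odd, respectively. Take $\theta\in[1/4,1/4+2\tau)$. Then (13) ensures $\theta+N\tau\le3/4$. Let $q_t$ be the mass function of $m$ independent Bernoulli$(t)$ variables, and put $\Pi_\pm=\sum_k\nu_{\pm1}(k)\,q_{\theta+k\tau}$. We claim that
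$$
{\rm TV}(\Pi_+,\Pi_-)\le\tfrac12e^{-N},\qquad\text{and}\qquad\Pi_+=\Pi_-\ \text{ if }N=m+1. \tag{14}
$$

The difference of the two mixtures is a finite difference of order $N$:
$$
\Pi_+-\Pi_-=2^{1-N}\sum_{k=0}^N(-1)^k\binom Nkq_{\theta+k\tau}=2^{1-N}(-1)^N\int_{[0,\tau]^N}q^{(N)}_{\theta+u_1+\dots+u_N}\,\mathrm du,
$$
where derivatives are taken in $t$. Since $q_t(y)$ is a polynomial of degree $m$ in $t$, this vanishes for $N=m+1$.

For $N\le m$ we use the identity
$$
q_{t+u}(y)=q_t(y)\prod_{j=1}^m(1+u\zeta_j),\qquad\zeta_j=\frac{y_j-t}{t(1-t)}.
$$
It gives $q_t^{(N)}=N!\,q_t\sum_{|S|=N}\prod_{j\in S}\zeta_j$. Under $q_t$ the $\zeta_j$ are independent and centred, with variance at most $16$ for $t\in[1/4,3/4]$. By Cauchy–Schwarz and orthogonality,
$$
\sum_y|q_t^{(N)}(y)|\le N!\binom mN^{1/2}4^N\le(4\sqrt{mN})^N .
$$
Hence ${\rm TV}(\Pi_+,\Pi_-)\le(2\tau\sqrt{mN})^N\le6^{-N}\le e^{-N}/2$, which proves (14).

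*Step 3: constructing test functions.* Choose $f_0\in\mathcal F$ and $a,b\in\mathbb X$ with $s:=f_0(b)-f_0(a)\in[1/2,1]$. Suppose that $\mathcal F$ $\tau$-shatters $x_1,\dots,x_V$. These points may include $a$ or $b$.

We first show that every $w\in[-\tau,\tau]^V$ equals $(f(x_j))_j$ for some $f\in\mathcal F$. If $f_\sigma$ realizes the sign pattern $\sigma$, then $\bar f_\sigma=(f_\sigma-f_{-\sigma})/2$ belongs to $\mathcal F$ and satisfies $\sigma_j\bar f_\sigma(x_j)\ge\tau$. The convex hull of the finitely many vectors $(\bar f_\sigma(x_j))_j$ therefore has support function at least $u\mapsto\tau\sum_j|u_j|$. Hence it contains the cube.

We next claim that for each $S\subset\{1,\dots,V\}$ there is $f_1\in\mathcal F$ with
$$
f_1(a)=f_1(b),\qquad f_1(x_j)=0\ \text{ for }j\notin S,\qquad|f_1(x_j)|=s\tau\ \text{ for all but at most one }j\in S. \tag{15}
$$
If $S$ is empty, take $f_1=0$. Otherwise, pass from the vector $s\tau\mathbf 1_S$ to its opposite by flipping one sign at a time. Let $\varphi_0,\dots,\varphi_{|S|}\in\mathcal F$ interpolate the successive vectors, with the choice $\varphi_{|S|}=-\varphi_0$. The first and last of the numbers $\varphi_i(b)-\varphi_i(a)$ are opposite. So some convex combination $f_1$ of two consecutive functions satisfies $f_1(a)=f_1(b)$. Two consecutive vectors differ in only one coordinate, and (15) follows.

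*Step 4: a separated family of laws.* We consider two cases.

- **(a)** $V\ge16$ and $x_1,\dots,x_V$ are $\tau$-shattered.
- **(b)** $V=1$ and $x_1$ is arbitrary.

For each $j$ choose $\theta_j\in[1/4,1/4+2\tau)$ such that $f_0(x_j)+s\theta_j\in2s\tau\mathbb Z$. For $0\le k\le N$ and $\sigma\in\{-1,1\}^V$, define
$$
P_{j,k}=\frac12\delta_{x_j}+\frac{1-\theta_j-k\tau}2\,\delta_a+\frac{\theta_j+k\tau}2\,\delta_b,\qquad\mathbb Q_\sigma=\frac1V\sum_{j=1}^V\sum_{k=0}^N\nu_{\sigma_j}(k)\,\delta_{P_{j,k}}.
$$
Let $f_1\in\mathcal F$ satisfy $f_1(a)=f_1(b)$. Put $f=(f_0+f_1)/2\in\mathcal F$ and $\kappa=f_0(a)+f_1(a)$. Then
$$
4P_{j,k}(f)-\kappa=\big(f_0(x_j)+s\theta_j\big)+ks\tau+f_1(x_j).
$$
The function $g(t)=\frac{s\tau}{4\pi}\cos\big(\pi(4t-\kappa)/(s\tau)\big)$ is 1-Lipschitz, and the choice of $\theta_j$ gives
$$
g(P_{j,k}(f))=\frac{s\tau}{4\pi}(-1)^k\cos\frac{\pi f_1(x_j)}{s\tau}.
$$
On the support of $\nu_{\sigma_j}$ we have $(-1)^k=\sigma_j$. By (4) and $s\ge1/2$,
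$$
d_{\mathcal F}(\mathbb Q_\sigma,\mathbb Q_{\sigma'})\ge\frac\tau{8\pi V}\Big|\sum_{j=1}^V(\sigma_j-\sigma'_j)\cos\frac{\pi f_1(x_j)}{s\tau}\Big|.
$$

Let $H$ denote the Hamming distance. In case (a), take $f_1$ from (15) with $S=\{j:\sigma_j=-1\}$. The cosine equals $\sigma_j$ for all but at most one $j$, so the sum is at least $2H(\sigma,\sigma')-4$. In case (b), take $f_1=0$. We obtain
$$
d_{\mathcal F}(\mathbb Q_\sigma,\mathbb Q_{\sigma'})\ge\frac\tau{4\pi V}\begin{cases}H(\sigma,\sigma')-2&\text{in case (a)},\\ H(\sigma,\sigma')&\text{in case (b)}.\end{cases} \tag{16}
$$

*Step 5: Assouad's argument.* Assume in addition that
$$
N=m+1\qquad\text{or}\qquad e^N\ge n/V. \tag{17}
$$
A sample of size $m$ from $P_{j,k}$ can be generated from $y\sim q_{\theta_j+k\tau}$ as follows. Map $0$ to $a$ and $1$ to $b$, then replace each entry by $x_j$ independently with probability $1/2$. This randomization does not depend on $k$.

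If $\sigma$ and $\sigma'$ differ in one coordinate, (14) therefore bounds the total variation between the laws of one group by $e^{-N}/(2V)$, and by zero if $N=m+1$. By (17), the laws of the full data are within total variation $1/2$.

Let $\sigma$ be uniform. Given an estimator $\hat{\mathbb Q}$, let $\hat\sigma$ minimize $\sigma'\mapsto d_{\mathcal F}(\hat{\mathbb Q},\mathbb Q_{\sigma'})$. The total variation bound gives $\Pr(\hat\sigma_j\ne\sigma_j)\ge1/4$ for every $j$, so $\mathbb EH(\hat\sigma,\sigma)\ge V/4$. In case (a) we have $V/4-2\ge V/8$. Since $d_{\mathcal F}(\mathbb Q_{\hat\sigma},\mathbb Q_\sigma)\le2d_{\mathcal F}(\hat{\mathbb Q},\mathbb Q_\sigma)$, inequality (16) gives in both cases
$$
\mathcal R\ge\frac\tau{64\pi}. \tag{18}
$$

*Step 6: choosing the parameters.* First take $V=1$, $N=m+1$ and the largest $\tau$ allowed by (13). Then (18) gives $\mathcal R\gtrsim1/m$.

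Now fix $h>0$ and put $\lambda(h)=\log(e+n/v_{\mathcal F}(h))\ge1$. Take $V=1$ if $v_{\mathcal F}(h)<16$, take $V=v_{\mathcal F}(h)$ if $16\le v_{\mathcal F}(h)<\infty$, and take $V=16n$ otherwise. In all cases $n/V\le16e^{\lambda(h)}$. Set
$$
N=\min\{m+1,\lceil\lambda(h)\rceil+3\},\qquad\tau=\min\Big\{h,\frac1{12\sqrt{mN}}\Big\}.
$$
Conditions (13) and (17) hold. Since $\tau\le h$, an $h$-shattered set is also $\tau$-shattered, so case (a) or (b) applies. As $N\le5\lambda(h)$, we obtain from (18)
$$
\mathcal R\gtrsim\min\big\{h,(m\lambda(h))^{-1/2}\big\}\qquad\text{for every }h>0.
$$
Finally, choose $h=\Psi_{\mathcal F}(n,m)/2$, which is positive because $v_{\mathcal F}\ge1$. The definition of $\Psi_{\mathcal F}$ gives $h+(m\lambda(h))^{-1/2}\ge2h$, so the minimum equals $h$. Hence $\mathcal R\gtrsim\Psi_{\mathcal F}(n,m)$. ∎

### Proof of Corollary 3.3

*Step 1: shattering and packing.* The normalized Lipschitz class is admissible and absolutely convex, with $D={\rm diam}(\mathbb X)$. If two points are $h$-shattered, adding the inequalities for the patterns $(1,-1)$ and $(-1,1)$ shows that they are at distance at least $2h$.

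Conversely, a $2h$-separated set has at most one point at distance less than $h$ from $x_0$. Remove this point if it exists. Any assignment of values $\pm h$ to the remaining points, with value $0$ at $x_0$, is 1-Lipschitz and extends to $\mathbb X$. Thus
$$
M(2h)/2\le\max\{1,M(2h)-1\}\le v_{\mathcal F}(h)\le M(2h).
$$
Replacing $v_{\mathcal F}(h)$ by $M(h)$ therefore changes $\Psi_{\mathcal F}$ by a universal factor.

*Step 2: the Euclidean case.* Constants now depend on $\mathbb X$. The estimate $r(n)\asymp r_d(n)$ is classical. The upper bound for all distributions on a cube is in Bobkov and Ledoux (2021). The lower bound follows from (5) for $d=1$. For $d=2$ and $d\ge3$ it follows from Ajtai et al. (1984) and Dudley (1969), respectively, applied to the uniform law on a cube inside $\mathbb X$.

A volume comparison gives $v_{\mathcal F}(h)\asymp\max\{1,h^{-d}\}$. Put
$$
x=nm^{-d/2},\qquad\Lambda=\log(e+x),\qquad h_0=(m\Lambda)^{-1/2}.
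$$
Then $n/v_{\mathcal F}(h_0)\asymp x\Lambda^{-d/2}$. It follows that $\log(e+n/v_{\mathcal F}(h_0))\asymp\Lambda$. Indeed, both sides are of order one for bounded $x$, and $\sqrt x\le x\Lambda^{-d/2}\le x$ for large $x$.

The function $u(h)=D\{m\log(e+n/v_{\mathcal F}(h))\}^{-1/2}$ is nonincreasing, and we have just shown that $u(h_0)\asymp h_0$. Since
$$
\min\{h_0,u(h_0)\}\le\Psi_{\mathcal F}(n,m)\le h_0+u(h_0),
$$
we conclude that $\Psi_{\mathcal F}(n,m)\asymp h_0$. Theorem 3.1 and Proposition 3.2 complete the proof. ∎

### Proof of Corollary 3.4

The worst-case empirical rate in total variation is $r(n)\asymp\min\{1,\sqrt{k/n}\}$. The upper bound follows from Cauchy–Schwarz. The lower bound follows at the uniform law, since $\mathbb E|S-n/k|\asymp\min\{n/k,\sqrt{n/k}\}$ for $S\sim{\rm Binomial}(n,1/k)$.

We have $M(h)=k$ for $h\le1$, and values $h>1$ do not lower the infimum defining $\Psi_{\mathcal F}$. The claim follows from the first part of Corollary 3.3. ∎

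### Proof of Proposition 5.1

Let $n_\varepsilon$ equal $\varepsilon^{-2}$, $\varepsilon^{-2}L$ or $\varepsilon^{-d}$ according as $d=1$, $d=2$ or $d\ge3$. Then $\Lambda_\varepsilon=\log(e+n_\varepsilon\varepsilon^d)$ is of order $L$, $\log L$ or $1$, respectively. We must show that $B(\varepsilon)\asymp n_\varepsilon\varepsilon^{-2}/\Lambda_\varepsilon$.

*The upper bound.* Take $n=\lceil n_\varepsilon\rceil$ and $m=\lceil\varepsilon^{-2}/\Lambda_\varepsilon\rceil$, and evaluate the expression defining $\Psi_{\mathcal F}$ at $h=\varepsilon$. Theorem 3.1 gives $\mathcal R_{\rm Lip}(n,m)\le C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ changes $nm$ by a bounded factor.

*The lower bound.* Suppose that $\mathcal R_{\rm Lip}(n,m)\le\varepsilon$. Then $r_d(n)\lesssim\varepsilon$, so $n\gtrsim n_\varepsilon$. Also $\Psi_{\mathcal F}\lesssim\varepsilon$, so some $h\lesssim\varepsilon$ satisfies $m\log(e+n/v_{\mathcal F}(h))\gtrsim\varepsilon^{-2}$. Since $v_{\mathcal F}(h)\gtrsim\varepsilon^{-d}$,
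$$
nm\gtrsim\frac{n\,\varepsilon^{-2}}{\log(e+n\varepsilon^d)}\gtrsim\frac{n_\varepsilon\,\varepsilon^{-2}}{\Lambda_\varepsilon}.
$$
The last step uses the fact that the middle expression is increasing in $n$. ∎
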